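# The Cost of Stable Policies for Self-guided Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-guided approximate linear programs (ALPs) produce value function approximations (VFAs) that improve at every state from one iteration to the next. They were designed to mitigate policy cost fluctuation, that is, increases in policy cost as basis functions are added. We ask whether some rule for converting a VFA into a policy, used in place of the greedy rule, can remove this fluctuation. We consider discounted Markov decision processes with two actions, values in $[0,1]$, and large effective horizon $H$. A rule sees only the current VFA and a local simulator, and it must lose at most $1/2$ when given the exact value function. For $H^{-1/2}\le\eta\le 1/100$, we show that $H^{\Theta(1/\eta)}$ queries per period are necessary and sufficient to limit every increase in cost to $\eta$. Removing fluctuation entirely takes $\exp(\tilde\Theta(H))$ queries, and this many suffice with no VFA at all. The lower bounds apply to actual self-guided iterates with suitably chosen bases. For rules whose cost is continuous in the VFA, they also apply to random Fourier bases with suitable batch sizes.

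## 1 Introduction

Approximate linear programming [12, 3] computes a value function approximation (VFA) that bounds the value function of a Markov decision process (MDP) from below. A policy is then obtained by acting greedily. Pakiman, Nadarajah, Soheili, and Lin [11] build the VFA from randomly sampled bases and observe that adding bases can make the greedy policy much worse. They call this *policy cost fluctuation*. Their feature-based guided linear program (FGLP) requires each VFA to dominate its predecessor, so the approximation error falls at every state. This improves a worst-case bound on the policy cost, but it does not control the cost itself.

One might suspect that the greedy rule is to blame. It is discontinuous and looks only one step ahead. Randomization, rollouts, or tree search might turn a monotone sequence of VFAs into a monotone sequence of policy costs. We therefore ask: *how much simulation does a rule need in order to guarantee that a pointwise better VFA never raises the policy cost by more than $\eta$?*

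We answer this question for rules that access the current VFA and the MDP through a local simulator. Let $H=1/(1-\gamma)$ be large, let there be two actions, and normalize values to $[0,1]$. For $H^{-1/2}\le\eta\le1/100$, the answer is $H^{\Theta(1/\eta)}$ queries per period. For $\eta=0$, exponentially many queries are needed to lose at most $1/2$, even when the rule is handed the exact value function. The greedy rule is optimal on that input with one query per period.

**Novelty and Contributions.** It is known that better value estimates need not give better decisions, both in approximate policy iteration [1] and in heuristic search [7]. Existing guarantees bound the loss of the greedy policy by the VFA error [13, 3], compare a new policy with its predecessor [8], or make value estimates monotone [11, 4]. Eshwar et al. [4] also obtain per-step bounds relative to their estimates. We know of no earlier bounds on the cost of making *policy performance* monotone in the VFA.

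The closest questions come from other fields. Bousquet et al. [2] make learning algorithms monotone in the sample size. There, a larger sample contains the earlier ones, whereas a VFA does not reveal its predecessors. Gergatsouli et al. [5] restore monotonicity to a black-box function using a number of queries exponential in its number of arguments. Our argument is an entire function on the state space, and our bounds do not depend on the number of states.

Our proofs borrow three standard tools: hidden paths in trees [9], hybrid arguments [6], and the stability of softmax choices [10]. The new ingredients are a chain of instances that amplifies an undetectable error using only monotonicity, and a hierarchy of accuracy certificates that survives any increase of the VFA.

**Organization of Paper.** In §2, we define policy rules and stability. In §3, we give the lower bound and connect it to FGLP. In §4, we give a matching rule, and we conclude in §5. Appendix A contains the proofs.

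## 2 Policy Rules for MDPs

**Self-guided VFAs.** An MDP $M$ has a Borel state space $\mathcal S$, a finite set of $A\ge2$ actions, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and an initial state $s_0$. Costs satisfy $0\le c(s,a)\le1-\gamma$, so the value function $V^*=V^*_M$ lies in $[0,1]$. A bounded measurable function $V$ is *feasible* if it satisfies the ALP constraints

$$V(s)\le q_V(s,a):=c(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]\qquad\forall (s,a).\tag{1}$$

Feasibility implies $V\le V^*$.

FGLP maximizes $\mathbb E_\nu[V]$ over the span of an intercept and the current bases, where $\nu$ is the state-relevance distribution. It imposes (1) and, after the first iteration, the self-guiding constraints $V\ge V_{\rm previous}$. We call a VFA *admissible* if it is feasible and nonnegative. Replacing $V$ by $\max\{V,0\}$ preserves feasibility and order, and we assume this is done before a VFA is used for control. Any two FGLP iterates then form an admissible pair $V\le V'$.

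**Policy Rules.** A *rule with budget $Q$* is a randomized algorithm that knows $\gamma$ and $A$. In each period it observes the current state, makes at most $Q$ queries, and chooses an action. A query names a state $s$ that has been visited or returned by an earlier query. It returns $V(s)$ and, for every action $a$, the numbers $c(s,a)$ and $q_V(s,a)$ and a fresh sample from $P(\cdot|s,a)$.

The rule may remember everything it has seen during the run. It is not given the bases or earlier VFAs. Greedy, softmax, rollout, and tree search policies all fit this description. We write $\mathrm{PC}(M,V)$ for the rule's expected discounted cost from $s_0$.

**Definition 1** *A rule is $\eta$-stable if*

$$\mathrm{PC}(M,V')\le \mathrm{PC}(M,V)+\eta$$

*for every $M$ and all admissible $V\le V'$. It is $(\varepsilon,\delta)$-accurate if $\mathrm{PC}(M,V)\le V^*(s_0)+\delta$ for every $M$ and every admissible $V$ with $\|V^*-V\|_\infty\le\varepsilon$.*

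Each property is easy to obtain alone. A rule that ignores $V$ is $0$-stable, and the greedy rule is $(\varepsilon,H\varepsilon)$-accurate. Let $Q^*(H,\eta)$ be the least budget of an $\eta$-stable, $(0,1/2)$-accurate rule for two-action MDPs. This accuracy requirement is weak, since it concerns only the input $V=V^*$.

## 3 A Lower Bound for Stable Rules

**Theorem 1** *Let $n,b\ge1$ be integers and let $R=2^b$. Suppose that $8n\eta\le1$ and $200\,nbR\le H$. Consider a rule with budget $Q$ that is $\eta$-stable on finite two-action MDPs.*

*(i) If it is $(0,1/2)$-accurate on these MDPs, then $Q+1\ge R^n/(16H)$.*

*(ii) If $R^n\ge16$ and it is $(R^{-n},1/2)$-accurate on these MDPs, then $Q+1\ge 2^{\lfloor H/(100R)\rfloor}/(16nH)$.*

The proof in Appendix A.1 alternates two moves. The first makes the MDP worse at states that the rule is unlikely to find, which barely changes the rule's cost. The second raises the VFA, using the room that the first move created under (1). By stability, this adds at most $\eta$ to the cost.

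The raised VFA is chosen to erase the information that the old VFA carried about good actions. The next first move can therefore do $R$ times more damage without being noticed. After $n$ rounds, an instance with optimal cost $0$ has become one with optimal cost at least $3/4$.

Definition 1 covers all ordered pairs, so one may ask whether FGLP produces the troublesome ones. Proposition 1 shows that it does. Here a random Fourier basis is $\cos(\theta_0+\theta_1s_1+\theta_2s_2)$, with uniform phase and independent centered Gaussian frequencies, as in [11].

**Proposition 1** *Let $M$ be finite and let $V\le V'$ be admissible.*

*(i) One can add three unreachable states and choose two bases so that, for every $\nu$ with full support, the first two FGLP iterates with batch size one equal $V$ and $V'$ on the states of $M$.*

*(ii) Fix $\xi\in(0,1)$. One can add unreachable states with bounded costs, obtaining a compact state space in $\mathbb R^2$ and a continuous value function, and choose $\nu$ with full support and $N_1<N_2$ so that the following holds. With probability at least $1-\xi$, FGLP run with $N_1$ and then $N_2$ random Fourier bases returns VFAs within $\xi$ of $V$ and $V'$, respectively, on the states of $M$.*

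A rule never sees unreachable states. By part (i), Theorem 1 remains true when stability is required only between consecutive FGLP iterates with arbitrary bases. Now suppose that an accurate rule has too small a budget for Theorem 1, and that its cost on each finite MDP is continuous in the VFA. By part (ii), there is an instance on which its cost rises by more than $\eta$ along FGLP with random Fourier bases, with probability as close to one as desired.

## 4 A Stable Rule with a Matching Budget

A natural approach is to test whether the VFA is accurate and to use it only if it passes. This fails because raising the VFA can steer the test into a region that it never examined before. We instead construct $n$ tests such that passing test $k+1$ with $V$ implies, with high probability, passing test $k$ with any admissible $V'\ge V$.

Fix $\eta\in(0,1)$ and set

$$n=\lceil2/\eta\rceil,\quad K=\lceil10AHn\rceil^2,\quad D=\lceil H\ln(8K)\rceil+1,\quad\kappa=K^{-4}.$$

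Define the residual $r_V(s)=\min_a q_V(s,a)-V(s)$ and the softmax policies

$$\pi_{V,i}(a|s)\propto\exp\big(-K^iq_V(s,a)\big).$$

For $p\ge0$, we define nested sets $G_j=G_j(V,p)$, starting from $G_0=\mathcal S$. A state $s$ belongs to $G_j$ if it belongs to $G_{j-1}$ and satisfies three conditions.

- **(C1)** The residual satisfies $r_V(s)\le K^{-j-1}$.
- **(C2)** For every $a$ and $1\le i<j$, we have $P(\mathcal S\setminus G_i\mid s,a)\le pK^{i-j}$.
- **(C3)** For every $a$ and $1\le i\le j$, consider the walk that takes action $a$ at $s$ and then follows $\pi_{V,i}$. Its next $D$ states all lie in $G_{j-1}$ with probability at least $1-p$.

Condition (C3) keeps walks among states that are already certified. Condition (C2) limits how far a walk can fall when it leaves them. It allows us to charge such an exit the error of a nearby level, rather than the worst possible error.

Appendix A.3 gives a sampling procedure $\mathrm{Test}(s,j,p)$. With high probability, it accepts if $s\in G_j(V,p)$ and rejects if $s\notin G_j(V,p+\kappa)$.

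> **Algorithm 1: Graded Policy Rule**
>
> **Require:** query access to $(M,V)$ and a tolerance $\eta$.
>
> (i) In period $0$, run $\mathrm{Test}(s_0,7k,p_k)$ for $k=1,\dots,n$, where $p_k=2(n-k)\kappa$.
>
> (ii) Let $Z$ be the number of tests that accept.
>
> **Return:** with probability $Z/n$, the policy $\pi_{V,2}$; otherwise, the policy that always takes the first action.

**Theorem 2** *For MDPs with $A$ actions, Algorithm 1 is $\eta$-stable and $(K^{-7n-1},1/K)$-accurate. Its budget is at most $K^{99n}=(AH/\eta)^{O(1/\eta)}$.*

Combining the two theorems gives our main result.

**Corollary 1** *There are absolute constants $c,C,H_0>0$ such that the following hold for two-action MDPs with $H\ge H_0$.*

*(i) If $H^{-1/2}\le\eta\le1/100$, then $H^{c/\eta}\le Q^*(H,\eta)\le H^{C/\eta}$.*

*(ii) In the same range, some $\eta$-stable rule with budget $H^{C/\eta}$ is $(H^{-C/\eta},1/2)$-accurate, and none is $(H^{-c/\eta},1/2)$-accurate.*

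*(iii) If $0\le\eta\le1/H$, then $e^{cH}\le Q^*(H,\eta)\le e^{CH\ln^2H}$. The upper bound is attained by a rule that ignores the VFA.*

For each fixed $k$ and all large $H$, part (i) shows that the smallest worst-case fluctuation attainable with budget $H^k$ is of order $1/k$. Part (ii) shows that stability also has a price in VFA quality. The greedy rule loses at most $1/2$ once the error is $1/(2H)$, but a stable rule with this budget needs error $H^{-\Theta(1/\eta)}$ for the same guarantee.

Access to earlier VFAs changes the picture. Given $N$ of them, one can simulate each greedy policy $O(\eta^{-2}\log(N/\eta))$ times for $O(H\log(1/\eta))$ periods and keep the best. By Hoeffding's inequality, the expected cost is then within $\eta$ of the best greedy cost so far. This is the incumbent update in Step (v) of Algorithm 1 of [11]. Our results show that, in the worst case, self-guiding constraints cannot replace that step at a cost polynomial in $H$ and $1/\eta$.

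## 5 Conclusions

We determine the simulation cost of turning self-guided VFAs into policies with small cost fluctuation, for rules that see only the current VFA through a local simulator. With two actions, large $H$, and $H^{-1/2}\le\eta\le1/100$, the cost is $H^{\Theta(1/\eta)}$. With no fluctuation allowed, even the exact value function saves at most logarithmic factors in the exponent.

These are worst-case results, and they are consistent with the good empirical performance reported for FGLP. Algorithm 1 establishes the complexity of the problem and is not intended for practical use. Our upper bound needs finitely many actions. For $1/H<\eta<H^{-1/2}$, the exponents in Theorems 1 and 2 differ by a factor of at most $O(\log H)$, and we do not close this gap.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 1** *Fix $(M,V)$. Let $M'$ be a random MDP with the same states that has the same costs and transitions as $M$ outside a random set $X$. Suppose that $V$ is admissible for both, and that $\Pr(s\in X)\le p$ for every state $s$. Then every rule with budget $Q$ satisfies*

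$$|\mathbb E\,\mathrm{PC}(M',V)-\mathrm{PC}(M,V)|\le H(Q+1)p.$$

*Proof.* Couple the two runs so that they agree until a state of $X$ is first visited or queried. Let $T$ be the period in which this happens. The run on $M$ is independent of $X$ and touches at most $Q+1$ states per period. Hence $\Pr(T=t)\le(Q+1)p$. The discounted cost from period $T$ onward lies in $[0,\gamma^T]$ in both runs. The difference is thus at most $\mathbb E\gamma^T\le H(Q+1)p$. ∎

**The base MDP.** Set $m=\lfloor H/(100R)\rfloor$ and $L=8R(m+1)+1$. The hypotheses give $m\ge2nb$ and $L\le0.08H+9R\le H/8$. Therefore $\gamma^L\ge7/8$.

We treat both parts together, using a fan-out $f$ and scales $w_0,\dots,w_n$:

- for part (i), $f=R$ and $w_i=1$;
- for part (ii), $f=1$ and $w_i=R^{-i}$.

In both cases, $w_0=1$ and $w_{i+1}/f=w_i/R$. Put $\lambda_i=w_i/(4R)$.

The MDP $M^\circ$ has an absorbing state $\bot$ with cost $1-\gamma$, and hence value $1$. All other costs are zero. The remaining states are organized by a complete $f$-ary tree of depth $n$. Each leaf is a single absorbing state. Each node $x$ of depth $i<n$ is a *stage*, made up of $8R$ consecutive blocks followed by an exit state.

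Block $\ell$ of stage $x$ has states $(x,\ell,u)$, where $u$ is a binary word of length at most $m$. It is entered at the empty word. While $|u|<m$, the action is appended to $u$. The block has one *key*, which is a word of length $m$. When $|u|=m$, either action has the following effect.

- If $u$ is the key, the process moves to the next block, or to the exit after the last block.
- Otherwise, it moves to $\bot$ with probability $\lambda_i$, and makes the move just described with probability $1-\lambda_i$.

The exit leads to the entry of a uniformly chosen child of $x$. Crossing a stage takes $L$ periods. The initial state is the entry of the root.

Let $V^\circ$ be the value function of $M^\circ$. Playing the keys costs nothing, so $V^\circ$ vanishes at entries, exits, and leaves. At $(x,\ell,u)$, it equals $0$ if $u$ is a prefix of the key and $\gamma^{m-|u|+1}\lambda_i$ otherwise. On a stage of depth $i$, it is thus at most $\lambda_i$ and depends only on the keys of that stage.

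**The chain of MDPs.** Draw all keys and a root-to-leaf path $z_0,\dots,z_n$ independently and uniformly. To *spoil* the leaf $z_n$, give it cost $(1-\gamma)w_n$. To spoil a stage, remove its keys, so that every word of length $m$ risks a move to $\bot$. Let $M_i$ be $M^\circ$ with $z_i,\dots,z_n$ spoiled.

The spoiled leaf has value $w_n$. From the entry of a spoiled stage of depth $i$, every policy has cost at least

$$\gamma^L\big(1-(1-\lambda_i)^{8R}\big)\ge\tfrac78(1-e^{-2w_i})\ge\tfrac78(1-e^{-2})w_i\ge\tfrac34w_i.\tag{2}$$

**The chain of VFAs.** Set $V_n=V^\circ$. It is admissible for $M_n$, because only a cost has been raised. For $i<n$, define

$$V_i(s)=\begin{cases}V^\circ(s)&\text{if $s$ is in one of the stages }z_0,\dots,z_{i-1},\\ \gamma^{d(s)}\,w_i/(2R)&\text{if $s$ is in stage }z_i,\\ V^*_{M_{i+1}}(s)&\text{otherwise.}\end{cases}$$

Here $d(s)\in\{1,\dots,L\}$ is the number of periods needed to reach the entry of a child from $s$.

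**Lemma 2** *For every $i<n$, we have $V_i\ge V_{i+1}$, and $V_i$ is admissible for both $M_{i+1}$ and $M_i$. Moreover, the pair $(M_i,V_i)$ does not depend on the keys of $z_i$.*

*Proof.* We use downward induction on $i$. We may assume that $V_{i+1}\ge V^\circ$ and that $V_{i+1}$ is admissible for $M_{i+1}$.

We first compare the two VFAs. On $z_0,\dots,z_{i-1}$, both equal $V^\circ$. On $z_i$, we have

$$V_i\ge\tfrac78\,w_i/(2R)\ge\lambda_i\ge V^\circ=V_{i+1}.$$

Elsewhere, $V_i=V^*_{M_{i+1}}\ge V_{i+1}$.

We next check (1) in both MDPs.

- On $z_0,\dots,z_{i-1}$, the transitions are those of $M^\circ$. The constraints hold because $V_i=V^\circ$ there and $V_i\ge V^\circ$ everywhere.
- At a non-exit state $s$ of $z_i$, the successor is either $\bot$, where $V_i=1$, or a state where $V_i$ equals $V_i(s)/\gamma$. The constraints hold whether or not the stage is spoiled.
- At the exit of $z_i$, the expected next value is at least $\frac34w_{i+1}/f=\frac34w_i/R$, by (2) or the value of the spoiled leaf. This exceeds $w_i/(2R)$, as required.
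- The remaining states form a closed set on which $M_i$ and $M_{i+1}$ agree and $V_i$ is their value function.

Finally, this closed set does not meet $z_i$. None of the three cases defining $V_i$ therefore involves the keys of $z_i$, and $M_i$ has no such keys. ∎

**Completing the proof.** Condition on everything except the keys of $z_i$. The MDPs $M_i$ and $M_{i+1}$ differ only at the key states of $z_i$, and any given state is one of these with probability at most $2^{-m}$. Lemma 1, Lemma 2, and stability give

$$\begin{aligned}\mathbb E\,\mathrm{PC}(M_i,V_i)&\le\mathbb E\,\mathrm{PC}(M_{i+1},V_i)+H(Q+1)2^{-m}\\&\le\mathbb E\,\mathrm{PC}(M_{i+1},V_{i+1})+\eta+H(Q+1)2^{-m}.\end{aligned}$$

By (2), $\mathrm{PC}(M_0,V_0)\ge3/4$. Summing over $i$ and using $n\eta\le1/8$, we obtain

$$\tfrac58\le\mathbb E\,\mathrm{PC}(M_n,V^\circ)+nH(Q+1)2^{-m}.\tag{3}$$

For part (i), accuracy gives $\mathrm{PC}(M^\circ,V^\circ)\le1/2$. The MDP $M_n$ differs from $M^\circ$ at one of $R^n$ leaves, chosen uniformly. By Lemma 1,

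$$\mathbb E\,\mathrm{PC}(M_n,V^\circ)\le\tfrac12+H(Q+1)R^{-n}.$$

Also, $n2^{-m}\le nR^{-2n}\le R^{-n}$. Thus (3) yields $1/8\le2H(Q+1)R^{-n}$.

For part (ii), we have $\|V^*_{M_n}-V^\circ\|_\infty\le R^{-n}\le1/16$. Accuracy gives $\mathrm{PC}(M_n,V^\circ)\le9/16$. Thus (3) yields $1/16\le nH(Q+1)2^{-m}$. ∎

### A.2 Proof of Proposition 1

**Part (i).** Add absorbing states $y_0,y_1,y_2$ with values $0,1,1$. Let $\varphi_1$ equal $V$ on $\mathcal S$ and $(0,1,0)$ on the new states. Let $\varphi_2$ equal $V'-V$ on $\mathcal S$ and $(0,0,1)$ on the new states.

The constraints at the new states are $\beta_0\le0$, $\beta_0+\beta_1\le1$, and $\beta_0+\beta_2\le1$. The functions $\varphi_1$, $\varphi_2$, and $1-\varphi_1-\varphi_2$ are nonnegative. Hence every feasible VFA satisfies

$$\beta_0+\beta_1\varphi_1+\beta_2\varphi_2=\beta_0(1-\varphi_1-\varphi_2)+(\beta_0+\beta_1)\varphi_1+(\beta_0+\beta_2)\varphi_2\le\varphi_1+\varphi_2.$$

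In the same way, every feasible VFA that uses only $\varphi_1$ is at most $\varphi_1$. The functions $\varphi_1\le\varphi_1+\varphi_2$ are both feasible, so they are the unique optimal VFAs at the two iterations.

**Part (ii).** Let $E_N$ be the span of the intercept and the first $N$ bases. We use three facts.

- **(F1)** For any continuous function on a compact subset of $\mathbb R^2$, its uniform distance to $E_N$ tends to zero almost surely. This follows from the Stone–Weierstrass theorem, because the sampled parameters are almost surely dense.
- **(F2)** If $U$ is feasible and $\|W-U\|_\infty\le e$, then $W-2He$ is feasible and is at least $U-3He$.
- **(F3)** Almost surely, there is a finite $\Lambda_N$, depending only on the sampled parameters, with the following property. Every $W\in E_N$ that satisfies $\int_0^1|W(x,r)|\,dx\le10$ for some $r\in[0,1]$ is $\Lambda_N$-Lipschitz.

To see (F3), note that the horizontal frequencies almost surely have distinct nonzero absolute values. The intercept and the bases are then linearly independent on every horizontal segment. Compactness in $r$ gives a uniform bound on the coefficients.

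*Construction.* Identify the states of $M$ with distinct points $(x,0)$, where $0<x<1$. Choose continuous functions $f_1,f_2$ on $[0,1]$ that equal $V-\xi/2$ and $V'$, respectively, at these points. We require that $0\le f_2\le1$, that $-1\le f_1\le f_2-\xi/2$, and that $f_1$ is not analytic.

Add segments $I_k=[0,1]\times\{r_k\}$ for $k=1,2$. The heights $0<r_2<r_1/2<1/2$ are chosen below. On $I_k$, every action leaves the state unchanged with probability $1-\alpha$ and otherwise moves to a uniform point of $I_k$. Take $\alpha=(1-\gamma)\xi/4$, and choose the costs so that the value function on $I_k$ is $f_k$. Let $\nu$ be the equal mixture of the uniform distributions on $\mathcal S$, $I_1$, and $I_2$.

The function $U_1(x,y)=f_1(x)$ is feasible. This is immediate on $\mathcal S$ and $I_1$. On $I_2$, it follows from $(1-\gamma)(f_2-f_1)\ge2\alpha\ge\alpha\int(f_2-f_1)$.

Fix $e>0$ with $12H|\mathcal S|e\le\xi/4$. We now choose $N_1,r_1,e',N_2,r_2$ in this order. Each choice is made so that the stated event fails with probability at most $\xi/5$.

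*First iterate $W_1$.* Choose $N_1$ so that $U_1$ is within $e$ of $E_{N_1}$ on $[0,1]^2$. By (F2),

$$\mathbb E_\nu W_1\ge\mathbb E_\nu U_1-3He\ge-2.$$

Feasible functions are at most $1$. Any feasible function with $\nu$-mean at least $-2$ therefore has $L^1$ norm at most $10$ on $I_1$, so (F3) applies to it. This bound also shows that optimal solutions exist.

Choose $r_1$ so that $\Lambda_{N_1}r_1\le e$. Since $W_1\le f_1$ on $I_1$, we get $W_1\le U_1+e$ at all states. The nonnegative function $U_1+e-W_1$ has $\nu$-mean at most $4He$, and each state of $M$ has mass $1/(3|\mathcal S|)$. Hence $|W_1-U_1|\le\xi/4$ on $\mathcal S$, and so $|W_1-V|\le\xi$ there.

*Second iterate $W_2$.* Let $U_2$ equal $f_1$ on $I_1$ and $f_2$ on $[0,1]\times[0,r_1/2]$. It is feasible and continuous, and it does not depend on $r_2$.

On $\mathcal S\cup I_2$, we have $U_2-W_1\ge\xi/2-e\ge\xi/4$. On $I_1$, feasibility of $W_1$ gives

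$$U_2-W_1\ge\gamma\alpha\int_{I_1}(f_1-W_1)\ge\gamma\alpha\,\operatorname{dist}_{L^1(I_1)}(f_1,E_{N_1})>0.$$

The distance is positive because $f_1$ is not analytic, and it does not depend on $r_2$.

Choose $e'\le e$ so that $3He'$ is below both of these margins. Choose $N_2>N_1$ so that $U_2$ is within $e'$ of $E_{N_2}$. The function supplied by (F2) then also satisfies the self-guiding constraints. Therefore $\mathbb E_\nu W_2\ge\mathbb E_\nu U_2-3He$.

Finally, choose $r_2$ so that $\Lambda_{N_2}r_2\le e$. Since $W_2\le f_k$ on $I_k$, we get $W_2\le U_2+e$ at all states. The argument used for $W_1$ now gives $|W_2-V'|\le\xi/4$ on $\mathcal S$. ∎

### A.3 Proof of Theorem 2

The parameters satisfy

$$K\ge\max\{3600,\ A,\ 8H(1+\ln A),\ 56nD\},\qquad\gamma^{D-1}\le1/(8K).$$

For the bound involving $D$, write $K=Y^2$ with $Y\ge20Hn\ge60$, and use $D\le H(2\ln Y+4.1)$.

Let $g=V^*-V\in[0,1]$ and $\sigma(s,a)=q_V(s,a)-V(s)\ge0$. Write $Pg(s,a)=\mathbb E[g(s')|s,a]$. The Bellman equation gives

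$$r_V(s)\le g(s)\le\sigma(s,a)+\gamma Pg(s,a)\qquad\forall a.\tag{4}$$

We use two properties of softmax. First, since the entropy of an action is at most $\ln A$,

$$\sum_a\pi_{V,i}(a|s)\sigma(s,a)\le r_V(s)+K^{-i}\ln A.\tag{5}$$

Second, suppose that $0\le q_{V'}(s,a)-q_V(s,a)\le t$ for all $a$. Then $\pi_{V',i}(a|s)\ge e^{-K^it}\pi_{V,i}(a|s)$. The two action distributions are thus within $K^it$ in total variation.

We also note that $G_j(V,p)$ increases with $p$, by induction on $j$.

**Lemma 3 (Accuracy)** *Let $p\le K^{-3}$ and $j\le7n$. If $s\in G_j(V,p)$, then $g(s)\le K^{1-j}$ and $Pg(s,a)\le K^{1-j}$ for every $a$.*

*Proof.* The claim is trivial for $j\le1$. Let $j\ge2$ and assume the claim for smaller indices. Consider the walk $s_1,s_2,\dots$ that takes action $a$ at $s$ and then follows $\pi_{V,j}$. Let $T$ be the first $t\le D$ with $s_t\notin G_{j-1}$, and set $T=D$ if there is none. Iterating (4) gives

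$$Pg(s,a)\le\mathbb E\Big[\sum_{t=1}^{T-1}\gamma^{t-1}\sigma(s_t,a_t)\Big]+\mathbb E\big[\gamma^{T-1}g(s_T)\big].$$

Before time $T$, the walk is in $G_{j-1}$, where $r_V\le K^{-j}$. By (5), the first term is at most $H(1+\ln A)K^{-j}\le K^{1-j}/8$. We split the second term into three cases.

- If $s_T\in G_{j-1}$, then $T=D$. This case contributes at most $\gamma^{D-1}K^{2-j}\le K^{1-j}/8$.
- The event $s_T\in G_{j-2}\setminus G_{j-1}$ has probability at most $p$, by (C3). It contributes at most $pK^{3-j}\le K^{1-j}/8$.
- Suppose that $s_T\in G_{i-1}\setminus G_i$ with $1\le i\le j-2$. The preceding state is in $G_{j-1}$. By (C2) at that state, the event has probability at most $pK^{i-j+1}$ at each step, and the error on it is at most $K^{2-i}$. Summing over steps and over $i$ gives at most $7nD\,pK^{3-j}\le K^{1-j}/8$.

Thus $Pg(s,a)\le K^{1-j}/2$. Applying (4) with a greedy action, together with (C1), gives $g(s)\le K^{1-j}$. ∎

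**Lemma 4 (Robustness)** *Let $V\le V'$ be admissible, let $p\le K^{-3}$, and let $j+7\le7n$. Then*

$$G_{j+7}(V,p)\subseteq G_j(V',p+\kappa).$$

*Proof.* The case $j=0$ is trivial. Let $j\ge1$, assume the claim for smaller indices, and take $s\in G_{j+7}(V,p)$. Then $s\in G_{j+6}(V,p)\subseteq G_{j-1}(V',p+\kappa)$. We check the three conditions for $V'$.

For (C1), inequality (4) and Lemma 3 give

$$r_{V'}(s)\le V^*(s)-V'(s)\le g(s)\le K^{-j-6}.$$

For (C2), let $1\le i<j$. By induction, a successor outside $G_i(V',p+\kappa)$ is also outside $G_{i+7}(V,p)$. This has probability at most $pK^{(i+7)-(j+7)}=pK^{i-j}$.

For (C3), fix $a$ and $i\le j$. At every state of $G_{j+6}(V,p)$, Lemma 3 gives

$$0\le q_{V'}-q_V\le Pg\le K^{-j-5}.$$

At these states, $\pi_{V,i}$ and $\pi_{V',i}$ are within $K^{-5}$ in total variation. Couple the two walks maximally at each step. The walk for $V$ stays in $G_{j+6}(V,p)$ with probability at least $1-p$. The probability that the walks separate before it leaves this set is at most $DK^{-5}\le\kappa$. Hence the walk for $V'$ stays in $G_{j+6}(V,p)\subseteq G_{j-1}(V',p+\kappa)$ with probability at least $1-p-\kappa$. ∎

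**The test.** $\mathrm{Test}(s,0,p)$ accepts. For $j\ge1$, the test performs all of the following checks and accepts if they all succeed.

1. $\mathrm{Test}(s,j-1,p)$ accepts, and (C1) holds.
2. For each $a$ and $1\le i<j$, draw a batch of $K^{12(j-i)}$ successors and apply $\mathrm{Test}(\cdot,i,p)$ to each. The rejected fraction must be at most $(p+\kappa/2)K^{i-j}$.
3. For each $a$ and $1\le i\le j$, draw a batch of $K^{12}$ walks as in (C3) and apply $\mathrm{Test}(\cdot,j-1,p)$ to their $D$ states. The fraction of walks containing a rejected state must be at most $p+\kappa/2$.

Let $C_j$ be the number of queries used. Then $C_0=0$ and

$$C_j\le1+C_{j-1}+A\sum_{i=1}^{j-1}K^{12(j-i)}(1+C_i)+AjDK^{12}(1+C_{j-1}).$$

For $j\le7n$, induction gives $1+C_j\le4AjDK^{14j-2}\le K^{14j}$. Algorithm 1 therefore uses at most $nK^{98n}+1\le K^{99n}$ queries in period $0$, and at most one in each later period.

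Each batch has a tolerance, equal to $\kappa K^{i-j}/2$ in check 2 and $\kappa/2$ in check 3. Call a batch *typical* if both of the following hold for the level that it examines.

- The fraction of its samples that leave the true set with parameter $p$ is at most its mean plus the tolerance.
- The corresponding fraction for parameter $p+\kappa$ is at least its mean minus the tolerance.

By Hoeffding's inequality, each batch is atypical with conditional probability at most $2e^{-K^2/2}$. All batches in Algorithm 1 are thus typical except with probability $2K^{99n}e^{-K^2/2}\le1/K$. We call this the *good event*.

On the good event, every call accepts if $s\in G_j(V,p)$ and rejects if $s\notin G_j(V,p+\kappa)$. This follows by induction on $j$. In the first case, subcalls reject only states outside the sets with parameter $p$, so all checks succeed. In the second case, subcalls reject every state outside the sets with parameter $p+\kappa$, so the check for the violated condition fails.

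**Loss of the softmax policy.** Let $\ell(V)\in[0,1]$ be the cost of $\pi_{V,2}$ from $s_0$ minus $V^*(s_0)$. Suppose that $s_0\in G_2(V,K^{-3})$. Stop the walk under $\pi_{V,2}$ when it leaves $G_1$ or reaches time $D$.

The difference between the value of this policy and $V$ lies in $[0,1]$. It equals the expected discounted sum of the slacks $\sigma$ before stopping, plus the expected discounted difference at the stopping state. By (5) and (C3),

$$\ell(V)\le H(1+\ln A)K^{-2}+\gamma^D+K^{-3}\le1/K.$$

If instead $s_0\notin G_2(V,K^{-3})$, then $Z=0$ on the good event, because $p_k+\kappa\le2n\kappa\le K^{-3}$ for every $k$. In both cases,

$$0\le\mathbb E[Z/n]\,\ell(V)\le1/K.\tag{6}$$

Let $\Delta\in[0,1]$ be the loss from always taking the first action. It does not depend on $V$, and

$$\mathrm{PC}(M,V)-V^*(s_0)=\big(1-\mathbb E[Z/n]\big)\Delta+\mathbb E[Z/n]\,\ell(V).\tag{7}$$

**Stability.** Let $V\le V'$ be admissible, and let $Z$ and $Z'$ be the corresponding counts. Suppose that both good events hold and that test $k+1$ accepts for $V$, where $1\le k<n$. By Lemma 4,

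$$s_0\in G_{7k+7}(V,p_{k+1}+\kappa)\subseteq G_{7k}(V',p_{k+1}+2\kappa)=G_{7k}(V',p_k).$$

Test $k$ therefore accepts for $V'$, and so $Z'\ge Z-1$. Accounting for failure of the good events gives

$$\mathbb E[Z'/n]\ge\mathbb E[Z/n]-1/n-2/K.$$

By (6) and (7),

$$\mathrm{PC}(M,V')-\mathrm{PC}(M,V)\le1/n+3/K\le2/n\le\eta.$$

**Accuracy.** If $\|g\|_\infty\le K^{-7n-1}$, then (4) shows that (C1) holds at every state for all $j\le7n$. Every test accepts, so $Z=n$. By (6) and (7), the loss is at most $1/K$. ∎

### A.4 Proof of Corollary 1

For parts (i) and (ii), apply Theorem 1 with $n=\lfloor1/(8\eta)\rfloor$ and $b=\lfloor\frac14\log_2H\rfloor$. We have $12\le n\le\sqrt H/8$ and, for large $H$, $H^{1/5}\le R\le H^{1/4}$. The condition $200\,nbR\le H$ therefore holds for large $H$.

Theorem 1(i) gives $Q^*+1\ge H^{n/5-1}/16$. Hence $Q^*\ge H^{c/\eta}$ for a suitable constant $c$.

By Theorem 1(ii), an $\eta$-stable, $(R^{-n},1/2)$-accurate rule needs $2^{\Omega(H^{3/4})}$ queries. For large $H$, this exceeds $H^{C/\eta}\le\exp(C\sqrt H\ln H)$. Since $R^{-n}\le H^{-c/\eta}$, the negative statement in part (ii) follows.

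The positive statements in parts (i) and (ii) follow from Theorem 2, because $K=H^{O(1)}$ in this range.

For the lower bound in part (iii), apply Theorem 1(i) with $b=1$ and $n=\lfloor H/400\rfloor$. For the upper bound, use sparse sampling [9]. With two actions and costs in $[0,1]$, it gives an $\epsilon$-optimal policy using $(H/\epsilon)^{O(H\log(H/\epsilon))}$ local simulator calls per period. Take $\epsilon=1/2$. This rule never consults $V$, so it is $0$-stable. ∎
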